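# Return Probabilities and Time to Failure in Discrete-Time Stochastic Optimal Control with Discounted Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonlinear stochastic systems under near-optimal discounted control, we bound the probability that the closed loop avoids a target set for a given time, or forever. The bounds hold for every discount factor and require only measurability, an upper cost-controllability bound and detectability. They imply the recurrence theorem of Moldenhauer et al. (2025) without its local boundedness assumptions. For optimal controls, zero storage function and ordered comparison functions, the first-entrance bound is the exact worst case. For a fixed optimally controlled problem, we obtain a stronger bound on the mean time to failure, assuming the Bellman equation, a lower cost bound and a storage function dominated by its dissipation rate. This bound is sharp for power-law data. Under boundedness and continuity assumptions, the bound on gaps between visits is robust.

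## 1. Introduction

Discounting keeps infinite-horizon costs finite under persistent noise, but it also rewards the controller for postponing effort. An optimally controlled system may therefore leave its operating region for good. This paper asks how likely that is and when it happens.

The closest earlier work is Moldenhauer et al. (2025), which extends the deterministic analysis of Grimm et al. (2005) and Postoyan et al. (2017). It assumes two-sided cost-controllability, detectability and local boundedness. Its main theorem gives semi-global practical recurrence in the sense of Grammatico et al. (2013): a target set is reached with probability $1-p$ within a time of order $1/p$, if the discount factor $\gamma$ is close enough to 1. The threshold on $\gamma$ depends on reachable sets of the system, and no rate is given for the time to failure, that is, the time at which visits to the target stop.

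We improve this theorem as follows.

- Theorem 6 bounds the probability of a gap of any length between visits, for every $\gamma$. It needs neither local boundedness nor the lower cost bound.
- Theorem 9 shows that the first-entrance bound is the exact worst case for every $\gamma$ and every horizon, including the infinite one. It concerns optimal controls, zero storage function and comparison functions with $\alpha_W\le\overline\alpha_V$.
- Theorem 6 gives a mean time to failure of order at least $L_\gamma$, an explicit level with $(1-\gamma)L_\gamma\to\infty$, under a growth condition on the optimality gap. Under the further hypotheses listed in the abstract, Theorem 11 improves this by a factor whose reciprocal is summable over dyadic scales of $1-\gamma$. For power-law data, no more than summability can be guaranteed.

The bounds use concave functions of a Lyapunov function built from the value and storage functions. The Lyapunov construction follows the works above. Concave transforms of drift inequalities, and the resulting polynomial return rates under a global drift condition, are known from Jarner and Roberts (2002) and Douc et al. (2004). Iterated concave envelopes give optimal martingale inequalities in Beiglböck and Nutz (2014). Exit bounds that are affine in time go back to Kushner (1967). Here the drift may have the wrong sign far from the target, and extremal processes must be realized by optimal controls. Theorem 11 also compares optimality at two discount factors, through the quantity $(1-\gamma)\inf V_\gamma$ familiar from Schäl (1993).

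Moldenhauer et al. (2025) announce work on relaxed assumptions, and the same authors have since written a journal article (Moldenhauer et al., 2026) whose text was not available to us. We therefore claim no priority for the qualitative statements in Corollary 7 and Proposition 10(i). Our contribution is the quantitative bounds and their sharpness.

Sections 2 and 3 fix the setting. Section 4 states the bounds, Section 5 treats sharpness and the time to failure, and Section 6 treats perturbations. Section 7 concludes. Proofs are in the appendices.

## 2. Notation and basic definitions

The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $\mathbb R_{\ge0}$ that vanish at zero. A map, possibly set-valued, is *locally bounded* if it sends compact sets to bounded sets. A nonnegative function is *radially unbounded* if its sublevel sets are bounded. Measurability refers to Borel sets, and random variables are in boldface. We use the conventions $\inf\varnothing=\infty$ and $0\cdot\infty=0$, and we write
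$$\lambda:=1-\gamma .$$

## 3. Problem statement

The setting is that of Moldenhauer et al. (2025).

### 3.1 Class of systems and costs

Consider $x^+=f(x,u,v)$ with $f:\mathcal X\times\mathcal U\times\mathcal V\to\mathcal X$. The sets $\mathcal X$ and $\mathcal U$ are closed, and $\mathcal V$ is measurable, in Euclidean spaces. The random inputs $\mathbf v_0,\mathbf v_1,\dots$ are independent copies of $\mathbf v$. Given a stage cost $\ell\ge0$, a factor $\gamma\in(0,1)$ and a measurable policy $h:\mathcal X\to\mathcal U$, let
$$J_\gamma(x,h):=\mathbb E\sum_{k\ge0}\gamma^k\ell(\mathbf x_k,h(\mathbf x_k)),$$
where $\mathbf x_0=x$ and $\mathbf x_{k+1}=f(\mathbf x_k,h(\mathbf x_k),\mathbf v_k)$.

### 3.2 Optimal and near-optimal controls

The value function is $V_\gamma(x):=\inf_hJ_\gamma(x,h)$. For a tolerance $\eta:\mathcal X\to\mathbb R_{\ge0}$, define
$$\mathcal U_\gamma^\eta(x):=\{u\in\mathcal U\mid \ell(x,u)+\gamma\mathbb EV_\gamma(f(x,u,\mathbf v))\le V_\gamma(x)+\eta(x)\}.$$
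Only Theorem 11 assumes the Bellman equation
$$V_\gamma(x)=\inf_{u\in\mathcal U}\big(\ell(x,u)+\gamma\mathbb EV_\gamma(f(x,u,\mathbf v))\big).\tag{1}$$

### 3.3 Strictly causal random closed-loop solutions

Let $\mathcal F_k$ be generated by $\mathbf v_0,\dots,\mathbf v_k$, let $\mathcal F_{-1}$ be trivial, and put $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$.

**Definition 1.** A *solution* $\mathbf x\in\mathcal S_\gamma^\eta(x_0)$ satisfies $\mathbf x_0=x_0$ and $\mathbf x_{k+1}=f(\mathbf x_k,\mathbf u_k,\mathbf v_k)$ for some $\mathcal F_{k-1}$-measurable controls $\mathbf u_k\in\mathcal U_\gamma^\eta(\mathbf x_k)$. ◇

## 4. Recurrence bounds

### 4.1 Assumptions

The size of the state is measured by $\sigma:\mathcal X\to\mathbb R_{\ge0}$.

**Assumption 2.** Each $V_\gamma$ is finite, and $f,\ell,\eta,\sigma$ and all $V_\gamma$ are measurable. ◇

**Assumption 3.**

(i) *Upper cost-controllability.* There are $\overline\alpha_V\in\mathcal K_\infty$, $c,e_2\ge0$ and $c_\gamma\in[0,c]$ such that, for all $\gamma$ and $x$,
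$$V_\gamma(x)\le c_\gamma/\lambda+\chi(\sigma(x)),\qquad \chi:=e_2+\overline\alpha_V.$$

(ii) *Detectability.* There are a measurable storage function $W$, functions $\alpha_W\in\mathcal K_\infty$ and $\overline\alpha_W\in\mathcal K_\infty\cup\{0\}$, and $d\ge0$ such that, for all $x$ and $u$,
$$0\le W(x)\le\overline\alpha_W(\sigma(x)),\qquad \mathbb EW(f(x,u,\mathbf v))\le W(x)-\alpha_W(\sigma(x))+\ell(x,u)+d.\quad◇$$

Fix numbers $e_\gamma\in[0,c_\gamma/\lambda]$ with $V_\gamma\ge c_\gamma/\lambda-e_\gamma$. The choice $e_\gamma=c_\gamma/\lambda$ is always valid. The following conditions are imposed only where named.

- **(L)** There is $e_1$ with $e_\gamma\le e_1$ for all $\gamma$.
- **(B)** The maps $\sigma$, $f$ and $x\mapsto\bigcup_\gamma\mathcal U_\gamma^\eta(x)$ are locally bounded, and $\sigma$ is radially unbounded.
- **(G)** There are $\theta\in[0,1)$ and $\eta_0\ge0$ with $\eta\le\theta\alpha_W(\sigma)+\eta_0$. If $\eta=0$, we take $\theta=\eta_0=0$.

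Theorem 8 of Moldenhauer et al. (2025) requires Assumptions 2 and 3 together with (L) and (B). Unlike (L), Assumption 3(i) can be verified with a single policy.

**Example 4.** Suppose that a policy $h$ and a measurable function $0\le\Lambda\le\chi(\sigma)$ satisfy
$$\mathbb E\Lambda(f(x,h(x),\mathbf v))\le\Lambda(x)-\ell(x,h(x))+c .$$
Summing with weights $\gamma^k$ gives $V_\gamma\le c/\lambda+\Lambda$. For instance, take $x^+=x+u+v$ with $|u|\le1$, standard Gaussian noise, $\ell=x^2+u^2$ and $\sigma=|x|$. Then $h(x)=-\operatorname{sat}(x)$ and $\Lambda=|x|^3$ qualify for large $c$, with $\overline\alpha_V(s)=s^3$, $\alpha_W(s)=s^2$ and $W=0$. ◇

### 4.2 Main result

For $\delta>0$, the target set is
$$\mathcal A=\mathcal A_{\gamma,\delta}:=\{x\mid\alpha_W(\sigma(x))<c_\gamma+d+\eta(x)+\delta\}.$$
It is contained in the target of Moldenhauer et al. (2025), where the inequality is not strict. For $N\ge0$ and $T\ge1$, define the gap event and the *time to failure* by
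$$\mathcal G_{N,T}:=\{\exists j\in\{0,\dots,N\}:\ \mathbf x_j,\dots,\mathbf x_{j+T-1}\notin\mathcal A\},\qquad \boldsymbol\zeta:=\inf\{j\ge0\mid\mathbf x_k\notin\mathcal A\ \ \forall k\ge j\}.$$

Put $\rho(s):=\max\{\delta,(1-\theta)\alpha_W(s)-c-d-\eta_0\}$ under (G), and $\rho:=\delta$ otherwise. In both cases,
$$\alpha_W(\sigma(x))-c_\gamma-d-\eta(x)\ge\rho(\sigma(x))\qquad\forall x\notin\mathcal A.\tag{2}$$
The Lyapunov function $Y_\gamma$ and its upper bound are given by
$$H_\gamma:=V_\gamma-c_\gamma/\lambda+e_\gamma\ge0,\qquad Y_\gamma:=\gamma H_\gamma+W,\qquad\overline\alpha_Y:=\gamma(e_\gamma+\chi)+\overline\alpha_W.$$
Outside $\mathcal A$, its expected next value will be bounded using
$$F(y):=y+\sup_{s\ge0:\ \overline\alpha_Y(s)\ge y}\Big(\lambda\min\{\chi(s),\,y/\gamma-e_\gamma\}-\rho(s)\Big),\qquad y\ge0.\tag{3}$$
Inside $\mathcal A$, its expected increase will be at most
$$b_\gamma:=\max\Big\{0,\ \sup_{x\in\mathcal A}\big(\lambda V_\gamma(x)+d+\eta(x)-\alpha_W(\sigma(x))\big)\Big\}.$$
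Under (G), $\sigma$ is bounded on $\mathcal A$ uniformly in $\gamma$, so $b_\gamma\le c+d+\eta_0+O(\lambda)$.

Define functions on $\mathbb R_{\ge0}$ by $\Psi_0:=1$ and
$$\Psi_{k+1}(z):=\sup\Big\{\sum_ip_i\Psi_k(F(y_i))\ \Big|\ p_i,y_i,F(y_i)\ge0,\ \sum_ip_i\le1,\ \sum_ip_iy_i\le z\Big\},\tag{4}$$
where the families are finite and possibly empty. Set $\Psi_k(\infty):=1$. Finally, let
$$s_\gamma:=\inf\{s\ge0\mid\lambda\chi(s)\ge\rho(s)\},\qquad L_\gamma:=\gamma\big(e_\gamma+\rho(s_\gamma)/\lambda\big),$$
with $L_\gamma:=\infty$ if $s_\gamma=\infty$. The objects $F$, $\Psi_k$ and $L_\gamma$ depend only on $\gamma$, $\delta$ and the constants and comparison functions of Section 4.1.

**Lemma 5.** The functions $\Psi_k$ are concave, nondecreasing and $[0,1]$-valued on $\mathbb R_{\ge0}$, and $\Psi_{k+1}\le\Psi_k$. For $y\ge0$ and $T\ge1$,
$$\Psi_T(y)\le\frac{y}{\delta(\gamma+\dots+\gamma^T)},\qquad\lim_{k\to\infty}\Psi_k(y)=\min\{1,y/L_\gamma\}.\quad◇\tag{5}$$

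**Theorem 6.** Let Assumptions 2 and 3 hold. For every $\gamma\in(0,1)$, $\delta>0$, $x_0\in\mathcal X$ and $\mathbf x\in\mathcal S_\gamma^\eta(x_0)$, the following hold.

(i) If $x_0\notin\mathcal A$, then for all $T\ge0$,
$$\mathbb P[\mathbf x_0,\dots,\mathbf x_T\notin\mathcal A]\le\Psi_T\big(F(Y_\gamma(x_0))\big).$$

(ii) For all $N\ge0$ and $T\ge1$,
$$\mathbb P(\mathcal G_{N,T})\le\Psi_T(Y_\gamma(x_0))+N\Psi_T(b_\gamma).$$

(iii) If $N=0$ or $b_\gamma<\infty$, then
$$\mathbb P[\boldsymbol\zeta\le N]\le\big(Y_\gamma(x_0)+Nb_\gamma\big)/L_\gamma.\quad◇$$

In the next two corollaries, Assumptions 2 and 3 hold and $\Delta_0,\delta>0$ are fixed. The conclusions are uniform over all solutions with $\sigma(x_0)<\Delta_0$.

**Corollary 7.** Let $p>0$. In each of the following cases, $\mathbb P[\exists k\le T:\mathbf x_k\in\mathcal A]>1-p$ for all $\gamma\in(\gamma^\star,1)$.

(i) Condition (L) holds, and
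$$T=\left\lceil\frac{e_1+\chi(\Delta_0)+\overline\alpha_W(\Delta_0)}{p\delta}\right\rceil,\qquad\gamma^\star=1-\frac2{(T+2)^2}.$$

(ii) Condition (G) holds and $T=\lceil t/\lambda\rceil$, for suitable $t>0$ and $\gamma^\star<1$ independent of $\gamma$.

Under (G), moreover, $\lambda L_\gamma\to\infty$ and $\lambda\mathbb E\boldsymbol\zeta\to\infty$ as $\gamma\to1$. ◇

Item (i) is the main theorem of Moldenhauer et al. (2025) with (B) removed and with an explicit threshold.

**Corollary 8.** Let (G) hold, and let $\overline\alpha_V+\overline\alpha_W\le K(1+\alpha_W)^r$ for some $K>0$ and $r>1$. Put $\kappa:=r/(r-1)$. There are $C,\nu>0$ such that, for all $\gamma\ge1/2$, $N\ge0$ and $T\ge1$,
$$\mathbb P(\mathcal G_{N,T})\le C(1+\lambda N)\big(e^{-\nu\lambda T}+\lambda^{\kappa-1}\big).$$
If (L) also holds, then $C$ can be chosen so that
$$\mathbb P(\mathcal G_{N,T})\le C(1+N)\big(T^{-\kappa}+\lambda^\kappa\big).\quad◇\tag{6}$$

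Thus, in the setting of (6), an entrance time of order $p^{-1/\kappa}$ replaces the order $1/p$.

## 5. Sharpness and time to failure

### 5.1 The exact worst case

**Theorem 9.** Fix $\gamma\in(0,1)$, $\delta>0$, $c,d,e_2\ge0$, $e_1\in[0,c/\lambda]$ and $\mathcal K_\infty$-functions $\alpha_W\le\overline\alpha_V$. Consider all problems that satisfy Assumptions 2 and 3, (L) and (B) with these data, with $W=\overline\alpha_W=\eta=0$, and with $c_\gamma=c$ and $e_\gamma=e_1$ at the given $\gamma$. For every $y\ge0$ with $F(y)\ge0$ and every $T\ge0$,
$$\sup\mathbb P[\mathbf x_0,\dots,\mathbf x_T\notin\mathcal A]=\Psi_T(F(y)),\qquad\sup\mathbb P[\boldsymbol\zeta=0]=\min\{1,F(y)/L_\gamma\}.$$
The suprema run over these problems and their solutions with $x_0\notin\mathcal A$ and $Y_\gamma(x_0)=y$. Problems with finitely many states and three controls suffice. ◇

The condition $F(y)\ge0$ excludes no state outside $\mathcal A$, by (B.2) below.

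The theorem also shows that the time scale $1/\lambda$ in Corollary 7(ii) cannot be improved using only the data of Assumption 3. Take $c>0$ and $e_1=c/\lambda$. Then $F(y)\ge y-c-\delta$ for $y\le\gamma c/\lambda$. At $y=\gamma c/\lambda$, the first supremum is therefore 1 whenever $(T+1)(c+\delta)\le\gamma c/\lambda$. The initial state constructed in the proof has $\alpha_W(\sigma(x_0))=c+d+\delta$, independently of $\gamma$.

**Proposition 10.** Fix $\alpha_W,\overline\alpha_V\in\mathcal K_\infty$, $c,\delta>0$ and $d,e_2\ge0$.

(i) Suppose $\limsup_{s\to\infty}\overline\alpha_V(s)/\alpha_W(s)<\infty$. Under Assumptions 2 and 3 and (G), there is $\gamma^\star<1$ such that $\boldsymbol\zeta=\infty$ almost surely for all $\gamma>\gamma^\star$ and all solutions from all initial states.

(ii) If this upper limit is infinite, there is a single problem such that $\boldsymbol\zeta<\infty$ almost surely for every $\gamma\in(0,1)$ and every solution.

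(iii) Let $\alpha_W(s)=s$ and $\overline\alpha_V(s)=s^r$ with $r>1$. There is $C'>0$ such that, for each $\gamma$ and $N,T\ge1$, some problem has a solution with $\sigma(x_0)=0$ and
$$\mathbb P(\mathcal G_{N,T})\ge C'\min\{1,N(T^{-\kappa}+\lambda^\kappa)\}.$$

The problems in (ii) and (iii) satisfy Assumptions 2 and 3, (L) and (B), with $W=\eta=0$ and $e_1=0$. ◇

So (6) has the right order in $N$, $T$ and $\lambda$ simultaneously.

### 5.2 A fixed problem

The extremal problems in Theorem 9 and Proposition 10(iii) depend on $\gamma$. A fixed problem satisfies a stronger estimate.

**Theorem 11.** Fix $\delta>0$. For $\gamma\ge3/4$, let $j=j(\gamma)\ge2$ be the integer with $2^{-j-1}<\lambda\le2^{-j}$.

(i) Let Assumptions 2 and 3 and (L) hold, with $\eta=0$ and $\overline\alpha_W\le K\alpha_W$ for some $K$. Let (1) hold for every discount factor. Then there are $w_j>0$ with $\sum_jw_j<\infty$ such that, for all $\gamma\ge3/4$, all solutions and all $N\ge0$,
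$$\mathbb P[\boldsymbol\zeta\le N]\le\frac{Y_\gamma(x_0)+w_j\,(N+1/\lambda)}{L_\gamma}.\tag{7}$$
For each $\Delta_0>0$ and all $\gamma$ close enough to 1, solutions with $\sigma(x_0)<\Delta_0$ satisfy
$$\mathbb E\boldsymbol\zeta\ge L_\gamma/(8w_j).$$

(ii) Let $\alpha_W(s)=s$, $\overline\alpha_V(s)=s^r$, $r>1$, $c>0$ and $d,e_2\ge0$. For every summable positive sequence $(w_j)$, there are a constant $C$ and a problem with these data, satisfying (B) and the hypotheses of (i), with the following property. For every $\gamma\ge3/4$, some solution with $\sigma(x_0)=0$ has $\mathbb E\boldsymbol\zeta\le CL_\gamma/w_j$. ◇

For the data in (ii), $L_\gamma$ is of order $\lambda^{-\kappa}$. Under the hypotheses of (i), the mean time to failure from a fixed state thus cannot be $O(\lambda^{-\kappa}\log(1/\lambda))$ as $\lambda\to0$. It can be $O(\lambda^{-\kappa}\log^{a}(1/\lambda))$ for any $a>1$.

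## 6. Robustness

We use the perturbation model of Moldenhauer et al. (2025).

**Definition 12.** An *$\varepsilon$-perturbed solution* from $x_0$ is an $\mathcal X$-valued process with $\mathbf x_0=x_0$ and
$$\mathbf x_{k+1}=f(\mathbf x_k+\mathbf p_k^1,\mathbf u_k,\mathbf v_k)+\mathbf p_k^4,\qquad\mathbf u_k-\mathbf p_k^3\in\mathcal U_\gamma^\eta(\mathbf x_k+\mathbf p_k^2).$$
Here $|\mathbf p_k^i|<\varepsilon$, and all arguments lie in $\mathcal X$ or $\mathcal U$ as required. The variables $\mathbf u_k,\mathbf p_k^2,\mathbf p_k^3$ are $\mathcal F_{k-1}$-measurable, and $\mathbf p_k^1,\mathbf p_k^4$ are $\mathcal F_k$-measurable. ◇

**Theorem 13.** Let Assumptions 2 and 3 and (B) hold. Let $\sigma,\eta,W$ and each $f(\cdot,\cdot,v)$ be continuous. Let $\Gamma\subseteq[1/2,1)$ be such that $\{V_\gamma\mid\gamma\in\Gamma\}$ is pointwise equi-continuous. For all $\Delta_0,\delta,p>0$, $N\ge0$ and $T\ge1$, there is $\varepsilon>0$ such that
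$$\mathbb P(\mathcal G_{N,T})\le\Psi_T(Y_\gamma(x_0))+N\Psi_T(b_\gamma)+p$$
for all $\gamma\in\Gamma$ and all $\varepsilon$-perturbed solutions with $\sigma(x_0)<\Delta_0$. ◇

Together with (L) and (5), this gives Theorem 12 of Moldenhauer et al. (2025), without continuity of $\ell$ or equi-continuity of $\mathbb EV_\gamma(f(\cdot,\cdot,\mathbf v))$.

## 7. Conclusion

Upper cost-controllability and detectability bound return probabilities through the scalar recursion (4). In the setting of Theorem 9, no smaller first-entrance bound follows from the same data. In the setting of Theorem 11, comparing discount factors improves the time to failure beyond the Lyapunov estimate. We have not determined the exact worst case for a prescribed nonzero storage bound, or whether Theorem 11(i) holds without $\overline\alpha_W\le K\alpha_W$.

## References

- Beiglböck, M. and Nutz, M. (2014). Martingale inequalities and deterministic counterparts. *Electron. J. Probab.*, 19.
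- Douc, R., Fort, G., Moulines, E. and Soulier, P. (2004). Practical drift conditions for subgeometric rates of convergence. *Ann. Appl. Probab.*, 14, 1353–1377.
- Grammatico, S., Subbaraman, A. and Teel, A.R. (2013). Discrete-time stochastic control systems: A continuous Lyapunov function implies robustness to strictly causal perturbations. *Automatica*, 49, 2939–2952.
- Grimm, G., Messina, M., Tuna, S. and Teel, A.R. (2005). Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automat. Control*, 50, 546–558.
- Hernández-Lerma, O. and Lasserre, J.B. (1996). *Discrete-Time Markov Control Processes*. Springer.
- Jarner, S.F. and Roberts, G.O. (2002). Polynomial convergence rates of Markov chains. *Ann. Appl. Probab.*, 12, 224–247.
- Kushner, H.J. (1967). *Stochastic Stability and Control*. Academic Press.
- Moldenhauer, R.H., Nešić, D., Granzotto, M., Postoyan, R. and Teel, A.R. (2025). Robust recurrence of discrete-time infinite-horizon stochastic optimal control with discounted cost. arXiv:2504.20705.
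- Moldenhauer, R.H., Nešić, D., Granzotto, M., Postoyan, R. and Teel, A.R. (2026). Stability and recurrence of nonlinear stochastic systems with optimal control. *IEEE Trans. Automat. Control*, accepted.
- Postoyan, R., Buşoniu, L., Nešić, D. and Daafouz, J. (2017). Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. *IEEE Trans. Automat. Control*, 62, 2736–2749.
- Schäl, M. (1993). Average optimality in dynamic programming with general state space. *Math. Oper. Res.*, 18, 163–172.

## Appendix A. Proof of Lemma 5

*Part 1: Shape.* Mixing two admissible families in (4) shows concavity. Monotonicity and the range are immediate, and $\Psi_{k+1}\le\Psi_k$ follows by induction. Being concave and nonnegative, each $\Psi_k$ is subadditive. A one-point family gives
$$\Psi_k(F(y))\le\Psi_{k+1}(y)\qquad\text{if }F(y)\ge0.\tag{A.1}$$

*Part 2: Comparison.*

**Lemma 14.** Let $\varphi:\mathbb R_{>0}\to\mathbb R$ have $\varphi(y)/y$ strictly decreasing, and let $F(y)\le y-\varphi(y)$ for $0<y<\overline M\le\infty$. Let $0=M_0<M_1\le M_2\le\cdots$ satisfy $M_{k+1}-M_k\le\varphi(M_{k+1})$. Then $\Psi_k(y)\le y/\min\{M_k,\overline M\}$ for all $k\ge1$ and $y\ge0$. ◇

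*Proof.* Put $M_k':=\min\{M_k,\overline M\}$. We show by induction on $k\ge0$ that $\Psi_k(F(y))\le y/M'_{k+1}$ whenever $F(y)\ge0$. By (4), this gives the claim for $\Psi_{k+1}$.

The inequality is trivial for $y\ge M'_{k+1}$. Since $F(0)<0$, only $0<y<M'_{k+1}$ remains. Then
$$F(y)<y\Big(1-\frac{\varphi(M_{k+1})}{M_{k+1}}\Big)\le y\frac{M_k}{M_{k+1}}\le y\frac{M_k'}{M'_{k+1}}.$$
For $k=0$, this contradicts $F(y)\ge0$. For $k\ge1$, the induction hypothesis gives $\Psi_k(F(y))\le F(y)/M_k'\le y/M'_{k+1}$. □

*Part 3: The estimates.* By (3), $F(y)\le y/\gamma-\delta$. Lemma 14 with $\varphi(y)=\delta-\lambda y/\gamma$, $M_{k+1}=\gamma(M_k+\delta)$ and $\overline M=\infty$ gives the first claim in (5).

For $M>0$, put
$$\mu(M):=\inf_{s\ge0}\big(\rho(s)-\lambda\min\{\chi(s),M/\gamma-e_\gamma\}\big).$$
Then $F(y)\le y-\mu(M)$ for $y\le M$. If $\mu(M)>0$, Lemma 14 with constant $\varphi$ yields
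$$\Psi_T(y)\le y/\min\{T\mu(M),M\}.\tag{A.2}$$

Let $M<L_\gamma$. The expression under the infimum is positive for $s<s_\gamma$, by the definition of $s_\gamma$. It is positive for $s\ge s_\gamma$, because $\rho(s)\ge\lambda(L_\gamma/\gamma-e_\gamma)$ there. It is also continuous and eventually nondecreasing, so $\mu(M)>0$. Letting $T\to\infty$ and then $M\uparrow L_\gamma$ gives $\lim_k\Psi_k(y)\le y/L_\gamma$.

If $L_\gamma<\infty$, taking $s=s_\gamma$ in (3) shows that
$$F(L_\gamma)\ge L_\gamma.\tag{A.3}$$
Hence $\Psi_k(L_\gamma)=1$ for all $k$, by (A.1) and induction. Concavity gives $\Psi_k(y)\ge\min\{1,y/L_\gamma\}$. □

## Appendix B. Proof of Theorem 6 and its corollaries

*Part 1: Drift.* Define
$$D_\gamma:=Y_\gamma+\lambda V_\gamma+d+\eta-\alpha_W(\sigma).$$
Adding the inequality that defines $\mathcal U_\gamma^\eta$ to the detectability inequality gives
$$\mathbb EY_\gamma(f(x,u,\mathbf v))\le D_\gamma(x)\qquad\forall u\in\mathcal U_\gamma^\eta(x).\tag{B.1}$$
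We claim that
$$D_\gamma\ge0\text{ on }\mathcal X,\qquad D_\gamma\le F(Y_\gamma)\text{ outside }\mathcal A,\qquad D_\gamma\le Y_\gamma+b_\gamma\text{ on }\mathcal A.\tag{B.2}$$

For the first inequality, let $a>0$ and choose $h$ with $J_\gamma(x,h)\le V_\gamma(x)+a$. The control $u=h(x)$ satisfies $\ell(x,u)+\gamma\mathbb EV_\gamma(f(x,u,\mathbf v))\le V_\gamma(x)+a$. The same addition gives $0\le\mathbb EY_\gamma(f(x,u,\mathbf v))\le D_\gamma(x)+a$. Now let $a\to0$.

For the second, let $s=\sigma(x)$ and $y=Y_\gamma(x)$. Then $y\le\overline\alpha_Y(s)$ and
$$\lambda V_\gamma(x)-c_\gamma=\lambda(H_\gamma(x)-e_\gamma)\le\lambda\min\{\chi(s),y/\gamma-e_\gamma\}.$$
The inequality follows from (2) and (3). The third inequality is the definition of $b_\gamma$.

Since $\mathbf v_k$ is independent of $\mathcal F_{k-1}$, (B.1) and Jensen's inequality give
$$\mathbb E_k\Psi_i(Y_\gamma(\mathbf x_{k+1}))\le\Psi_i(D_\gamma(\mathbf x_k))\qquad\forall i,k\ge0.\tag{B.3}$$

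*Part 2: Item (i).* By (A.1), (B.2) and (B.3), the variables
$$\mathbb 1[\mathbf x_0,\dots,\mathbf x_{k-1}\notin\mathcal A]\;\Psi_{T+1-k}(Y_\gamma(\mathbf x_k)),\qquad k=1,\dots,T+1,$$
form a supermartingale. The first has mean at most $\Psi_T(F(Y_\gamma(x_0)))$. The last is the indicator of the event in (i).

*Part 3: Items (ii) and (iii).* Let $\mathbf n_0:=0$. Set $\mathbf n_{k+1}:=\mathbf n_k+1$ if $\mathbf x_k\notin\mathcal A$, and $\mathbf n_{k+1}:=0$ otherwise. Let $\boldsymbol\tau$ be the first $k$ at which either $\mathbf n_k=T$, or $k\ge N$ and $\mathbf x_k\in\mathcal A$. Then $\boldsymbol\tau\le N+T$ and $\{\boldsymbol\tau>k\}\in\mathcal F_{k-1}$.

For $k\le\boldsymbol\tau$, put $\mathbf z_k:=\Psi_{T-\mathbf n_k}(Y_\gamma(\mathbf x_k))$. On $\{k<\boldsymbol\tau\}$ there are two cases.

- If $\mathbf x_k\notin\mathcal A$, then $\mathbb E_k\mathbf z_{k+1}\le\Psi_{T-\mathbf n_k-1}(F(Y_\gamma(\mathbf x_k)))\le\mathbf z_k$.
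- If $\mathbf x_k\in\mathcal A$, then $k<N$. Subadditivity and $\Psi_T\le\Psi_{T-\mathbf n_k}$ give $\mathbb E_k\mathbf z_{k+1}\le\Psi_T(Y_\gamma(\mathbf x_k)+b_\gamma)\le\mathbf z_k+\Psi_T(b_\gamma)$.

Summing yields $\mathbb E\mathbf z_{\boldsymbol\tau}\le\Psi_T(Y_\gamma(x_0))+N\Psi_T(b_\gamma)$.

Suppose a gap of length $T$ starts at $j\le N$. Then $\mathbf n$ reaches $T$ by time $j+T$, and the second stopping condition cannot occur before that time. Thus $\mathbf z_{\boldsymbol\tau}=1$ on $\mathcal G_{N,T}$, which proves (ii).

Item (iii) follows from $\{\boldsymbol\zeta\le N\}\subseteq\mathcal G_{N,T}$ and (5) by letting $T\to\infty$. □

*Part 4: Corollary 7.* In case (i), $Y_\gamma(x_0)\le p\delta T$. For $\gamma>\gamma^\star$,
$$\gamma+\dots+\gamma^{T+1}\ge T+1-\lambda(T+1)(T+2)/2>T.$$
Theorem 6(ii) and (5) give $\mathbb P(\mathcal G_{0,T+1})<p$.

In case (ii), $\lambda e_\gamma\le c$, so $\lambda Y_\gamma(x_0)\le c+1$ for $\gamma$ near 1. Choose $R>(c+1)/p$ and $S$ with $\rho(S)\ge2R+\delta$. Suppose $\gamma\ge1/2$ and $\lambda\chi(S)\le\delta/2$. Treating $s\le S$ and $s>S$ separately gives $\mu(R/\lambda)\ge\delta/2$. Then (A.2) and Theorem 6(ii) prove the claim with $t=2R/\delta$.

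If $s_\gamma$ is finite, then $\chi(s_\gamma)\ge\delta/\lambda$. Hence $s_\gamma\to\infty$, and $\lambda L_\gamma\to\infty$ because $\rho$ is unbounded under (G). In particular, $Y_\gamma(x_0)\le L_\gamma/4$ for $\gamma$ near 1.

Let $b>0$ bound all $b_\gamma$. If $L_\gamma=\infty$, Theorem 6(iii) gives $\boldsymbol\zeta=\infty$ almost surely. Otherwise it gives $\mathbb P[\boldsymbol\zeta>N]\ge1/2$ for $N=\lfloor L_\gamma/(4b)\rfloor$. In both cases $\mathbb E\boldsymbol\zeta\ge L_\gamma/(8b)$. □

*Part 5: Corollary 8.* Enlarge $K$ so that $\chi+\overline\alpha_W\le K\rho^r$, and put $\overline M:=\gamma(2K^{1/r}\lambda)^{-\kappa}$. For $y\le\overline M$ and any $s$,
$$\lambda\min\{K\rho(s)^r,y/\gamma\}\le\lambda K^{1/r}\rho(s)(y/\gamma)^{1/\kappa}\le\rho(s)/2.\tag{B.4}$$
So $y-F(y)\ge\frac12\inf\rho(s)$, where the infimum is over the values of $s$ admissible in (3). Every such $s$ satisfies $y\le e_\gamma+K\rho(s)^r$.

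Under (L), this gives $y\le(e_1\delta^{-r}+K)\rho(s)^r$. Lemma 14 therefore applies with $\varphi(y)=\mu_1y^{1/r}$, for some $\mu_1>0$ independent of $\gamma$. By convexity, we may take $M_k=(\mu_1k/\kappa)^\kappa$. Since $Y_\gamma(x_0)$ and $b_\gamma$ are bounded, (6) follows.

Without (L), we use $\lambda e_\gamma\le c$ and (B.4) to obtain
$$1+\lambda y\le1+c+\rho(s)/2\le\big((1+c)/\delta+1/2\big)\rho(s).$$
Lemma 14 now applies with $\varphi(y)=\mu_2(1+\lambda y)$ and $M_k=((1+\mu_2\lambda)^k-1)/\lambda$, for some $\mu_2>0$ independent of $\gamma$. For $\lambda T\ge1$,
$$\lambda M_T\ge(1+\mu_2)^{\lambda T}-1\ge\frac{\mu_2}{1+\mu_2}(1+\mu_2)^{\lambda T}.$$
Since $Y_\gamma(x_0)+Nb_\gamma=O(1/\lambda+N)$, the first claim follows with $\nu=\log(1+\mu_2)$. For $\lambda T<1$, it holds once $C\ge e^\nu$. □

## Appendix C. Proof of Theorem 9

The upper bounds follow from Theorem 6(i) and (5). For the lower bounds, define a *labelled chain* to be a finite set $I$ with labels $y_i\ge0$ and a substochastic matrix $(p_{ij})$ such that
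$$z_i:=\sum_jp_{ij}y_j\le F(y_i)\qquad\forall i\in I.$$
We realize each labelled chain as an optimal closed loop.

*Part 1: Construction.* Put $g:=c-\lambda e_1\in[0,c]$. The state set is $I\cup\{o,o'\}$, identified with a finite subset of $\mathbb R$, and $\mathcal U=\{0,1,2\}$. Transitions are generated by a uniform random input.

Set $\sigma(o)=\sigma(o')=0$. Let $\sigma(i)$ be the least $s$ with $\overline\alpha_Y(s)\ge y_i$ and $\alpha_W(s)\ge c+d+\delta$. Since $\overline\alpha_W=0$, the minimum in (3) equals its second entry for every admissible $s$. Hence
$$g+y_i/\gamma-F(y_i)=\alpha_W(\sigma(i))-d,\qquad y_i/\gamma\le e_1+\chi(\sigma(i)).\tag{C.1}$$
Costs and transitions are as follows.

| State | Control | Cost | Next state |
|---|---|---|---|
| $i$ | 0 | $g+y_i/\gamma-z_i$ | $j$ with probability $p_{ij}$, otherwise $o$ |
| $i$ | 1 | $g+y_i/\gamma$ | $o$ |
| $i$ | 2 | $c+\chi(\sigma(i))$ | $o'$ |
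| $o'$ | 0, 2 | $c$ | $o'$ |
| $o'$ | 1 | $g+e_1$ | $o$ |
| $o$ | any | $g$ | $o$ |

*Part 2: The assumptions.* Assumption 2 and (B) hold by finiteness. By (C.1) and $\alpha_W\le\overline\alpha_V$, every cost at a state $x$ is at least $\max\{g,\alpha_W(\sigma(x))-d\}$. So detectability holds with $W=0$.

Let $\beta\in(0,1)$ be any discount factor. The lower bound on costs and the constant policies 1 and 2 give
$$\frac g{1-\beta}\le V_\beta\le\frac{c_\beta}{1-\beta}+\chi(\sigma),\qquad c_\beta:=\min\{c,\ g+(1-\beta)e_1\}.$$
Thus Assumption 3(i) and (L) hold with $e_\beta:=(c_\beta-g)/(1-\beta)\le e_1$. At $\beta=\gamma$ we have $c_\gamma=c$ and $e_\gamma=e_1$.

*Part 3: Optimality.* Consider the function with values $g/\lambda$ at $o$, $c/\lambda$ at $o'$, and $g/\lambda+y_i/\gamma$ at $i$. Insert it in the right side of (1). All controls give equality at $o$ and $o'$, and controls 0 and 1 give equality at $i$. Control 2 at $i$ gives $g/\lambda+e_1+\chi(\sigma(i))$, which is no smaller by (C.1).

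The Bellman operator of a finite problem is a contraction with fixed point $V_\gamma$, so this function is $V_\gamma$. Consequently, control 0 is optimal, $Y_\gamma(i)=y_i$, and $\mathcal A=\{o,o'\}$.

*Part 4: Choice of the chain.* We claim that, for $F(y)\ge0$ and $a>0$, some labelled chain started at label $y$ survives $T$ transitions with probability at least $\Psi_T(F(y))-a$.

For $T=0$, take one state and the zero matrix. To pass from $T$ to $T+1$, choose a family $(p_i,y_i)$ within $a/2$ of the supremum (4) at $z=F(y)$. Take disjoint chains for the labels $y_i$, each with horizon $T$ and error $a/2$. Add a new initial state with label $y$ that enters them with probabilities $p_i$. This proves the claim and the first equality.

For the second equality with $L_\gamma<\infty$, take labels $y_0=y$ and $y_1=L_\gamma$. Set $p_{01}=\min\{1,F(y)/L_\gamma\}$, $p_{11}=1$, and all other entries to zero. This is a labelled chain by (A.3), and it survives forever with probability $p_{01}$. If $L_\gamma=\infty$, the upper bound is already zero. □

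## Appendix D. Proof of Proposition 10 and Theorem 11(ii)

*Part 1: Proposition 10(i).* The hypothesis and (G) give $\chi\le K\rho$ for some $K$. If $\lambda K<1$, then $L_\gamma=\infty$, and Theorem 6(iii) applies.

*Part 2: A family of problems.* For $j\ge2$, take a strictly increasing unbounded sequence $x^j>0$ such that
$$a_j:=\alpha_W(x^j)>c+d+\delta,\qquad t_j:=\overline\alpha_V(x^j)/(2a_j)\ge1.$$
Take $w_j\ge0$ with $\sum_jw_j\le1$, and put $p_j:=cw_j/\overline\alpha_V(x^j)$. Then $\sum_jp_j\le\sum_jp_jt_j\le1/2$.

Let $\mathcal X=\{0\}\cup\{x^j\mid j\ge2\}$, $\mathcal U=\{0,1\}$ and $\sigma(x)=x$.

- At $0$, the cost is zero. The state moves to $x^j$ with probability $p_j$ and otherwise stays.
- At $x^j$, the cost is $(1+u)a_j$. The state moves to $0$ with probability $u/t_j$ and otherwise stays.

As random input, use the successor of $0$ together with an independent uniform variable. Then (B) holds, and detectability holds with $W=0$. Take $\eta=0$.

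Example 4, with $h=1$ and $\Lambda=\overline\alpha_V$, shows that $V_\gamma$ is finite and that $c_\gamma:=\lambda V_\gamma(0)\le c$. Equation (1) holds for countable state sets, finite control sets and nonnegative costs with finite value (Hernández-Lerma and Lasserre, 1996, Theorem 4.2.3). With $z_j:=V_\gamma(x^j)-V_\gamma(0)$, it reads
$$c_\gamma+\lambda z_j=\min\{a_j,\ 2a_j-\gamma z_j/t_j\}.$$
Since $a_j>c_\gamma$, this forces $z_j>0$. The second entry, together with $\lambda+\gamma/t_j\ge1/t_j$, gives $z_j\le2a_jt_j=\overline\alpha_V(x^j)$. So Assumption 3(i) and (L) hold with $e_\gamma=0$, and $\mathcal A=\{0\}$.

The first entry gives $z_j\le a_j/\lambda$. If $\lambda t_j\ge1$, then $\gamma z_j/t_j<a_j$, and $u=0$ is the only optimal control at $x^j$. Therefore
$$\lambda t_j\ge1\quad\Longrightarrow\quad x^j\text{ is absorbing for every solution.}\tag{D.1}$$

*Part 3: Proposition 10(ii).* Choose $x^j$ with $t_j\to\infty$, and take all $w_j>0$. For each $\gamma$, some $j$ satisfies $\lambda t_j\ge1$. Each visit to $0$ is then the last with conditional probability at least $p_j$. The expected number of visits is at most $1/p_j$.

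*Part 4: Proposition 10(iii).* For power-law data, choose $x^j$ so that $t_j=2^{j+j_0}$, with $j_0\ge1$ fixed and large enough for Part 2. Then $\overline\alpha_V(x^j)=(2t_j)^\kappa$.

Let $j$ be least with $t_j\ge\min\{2T,1/\lambda\}$. Put $w_j=1$ and all other weights to zero. From $x_0=0$, the state reaches $x^j$ by time $N$ with probability $1-(1-p_j)^N\ge\frac12\min\{1,Np_j\}$. It then stays for $T-1$ further steps with probability at least $1/2$, by (D.1) or because $t_j\ge2T$. Since $p_j=c(2t_j)^{-\kappa}$ and $t_j=O(\min\{T,1/\lambda\})$, the claim follows.

*Part 5: Theorem 11(ii).* Keep these $t_j$, and normalize the given weights to sum to one. Start at $0$ and use a stationary selection of $\mathcal U_\gamma^0$. Each $x^i$ is then either absorbing or has mean holding time $t_i$. Each visit to $0$ therefore contributes at most $1+\sum_ip_it_i\le3/2$ to $\boldsymbol\zeta$ in conditional mean.

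For $j=j(\gamma)$, we have $1\le\lambda t_j\le2^{j_0}$. By (D.1), the mean number of visits is at most $1/p_j$, so
$$\mathbb E\boldsymbol\zeta\le\frac{3}{2p_j}=O(\lambda^{-\kappa}/w_j).$$
For small $\lambda$, the number $s_\gamma$ solves $\lambda(e_2+s^r)=s-c-d$ and tends to infinity. Hence $L_\gamma\sim\lambda^{-\kappa}$. Since also $L_\gamma\ge\gamma\delta/\lambda$, the claim holds for all $\gamma\ge3/4$. □

## Appendix E. Proof of Theorem 11(i)

*Part 1: A monotone quantity.* Put $m_\gamma:=\inf_xV_\gamma(x)$ and $g_\gamma:=(1-\gamma)m_\gamma$. For $\beta<\gamma$ and any policy $h$, the Markov property and Tonelli's theorem give
$$J_\gamma(x,h)=J_\beta(x,h)+(\gamma-\beta)\sum_{k\ge0}\beta^k\,\mathbb EJ_\gamma(\mathbf x_{k+1},h).$$
Indeed, the stage cost at time $i$ has weight $\gamma^i$ on both sides. It follows that $m_\gamma\ge m_\beta+\frac{\gamma-\beta}{1-\beta}m_\gamma$, that is, $g_\gamma\ge g_\beta$.

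By Assumption 3(i), $g_\gamma$ is bounded. Therefore the numbers
$$\xi_j:=g_{1-2^{-j-1}}-g_{1-2^{-j+1}}\ge0,\qquad j\ge2,$$
are summable.

Fix $\gamma\ge3/4$, and put $j=j(\gamma)$ and $\beta:=1-2\lambda\ge1/2$. Then $\gamma-\beta=\lambda$ and $g_\gamma-g_\beta\le\xi_j$. We may assume $L_\gamma<\infty$, since otherwise Theorem 6(iii) gives the result.

*Part 2: Comparing two discount factors.* In this part and the next, let $x_0\in\mathcal A$. By (L) and $\eta=0$, the quantities $H_\gamma(x_0)$, $W(x_0)$ and $\lambda V_\gamma(x_0)$ are bounded independently of $\gamma$ and $x_0$.

Write $\boldsymbol\ell_k:=\ell(\mathbf x_k,\mathbf u_k)$. Optimality at $\gamma$ and equation (1) at $\beta$ give
$$\boldsymbol\ell_k+\gamma\mathbb E_kV_\gamma(\mathbf x_{k+1})\le V_\gamma(\mathbf x_k),\qquad V_\beta(\mathbf x_k)\le\boldsymbol\ell_k+\beta\mathbb E_kV_\beta(\mathbf x_{k+1}).\tag{E.1}$$
All terms are integrable, by the first inequality and $0\le V_\beta\le V_\gamma$. With $Z:=V_\gamma-V_\beta\ge0$, adding the two inequalities gives
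$$\beta\,\mathbb E_kZ(\mathbf x_{k+1})+\lambda\,\mathbb E_kV_\gamma(\mathbf x_{k+1})\le Z(\mathbf x_k).$$
Take expectations and sum with weights $\beta^k$ to obtain
$$\lambda\sum_{k\ge0}\beta^k\,\mathbb EV_\gamma(\mathbf x_{k+1})\le V_\gamma(x_0)-m_\beta .$$
Now $\lambda\sum_k\beta^k=1/2$ and $m_\gamma/2-m_\beta=(g_\gamma-g_\beta)/(2\lambda)$. Also $H_\gamma=V_\gamma-m_\gamma+\inf H_\gamma$, with $\inf H_\gamma\ge0$. Therefore
$$\lambda\sum_{k\ge0}\beta^k\,\mathbb EH_\gamma(\mathbf x_{k+1})\le H_\gamma(x_0)+\frac{\xi_j}{2\lambda}.$$

The first inequality in (E.1) also gives $\sum_k\gamma^k\mathbb E\boldsymbol\ell_k\le V_\gamma(x_0)$. Summing the detectability inequality with weights $\beta^k$ then yields
$$\sum_{k\ge0}\beta^k\,\mathbb E\alpha_W(\sigma(\mathbf x_k))\le W(x_0)+V_\gamma(x_0)+d/\lambda .$$
Since $W\le K\alpha_W(\sigma)$ and $\beta\ge1/2$, there is $C>0$, independent of $\gamma$, of $x_0\in\mathcal A$ and of the solution, such that
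$$\lambda\sum_{k\ge0}\beta^k\,\mathbb EY_\gamma(\mathbf x_{k+1})\le C+\frac{\xi_j}{2\lambda}.\tag{E.2}$$

*Part 3: Failure within one block.* Theorem 6 and (E.2) were derived from one-step conditional inequalities. They therefore also hold conditionally on $\mathcal F_{k-1}$ for the process restarted at time $k$, with (E.2) valid on $\{\mathbf x_k\in\mathcal A\}$. In particular, Theorem 6(iii) with $N=0$ gives
$$\mathbb EY_\gamma(\mathbf x_k)\ge L_\gamma\,\mathbb P[\boldsymbol\zeta\le k].$$

Let $n:=\lceil1/\lambda\rceil$. Because $\lambda\le1/4$,
$$\lambda\sum_{k\ge n-1}\beta^k=\tfrac12\beta^{n-1}\ge\tfrac12(1-2\lambda)^{1/\lambda}\ge\tfrac1{32}.$$
Keeping only these terms in (E.2), we find for $x_0\in\mathcal A$ that
$$\mathbb P[\boldsymbol\zeta\le n]\le\frac{w_j}{\lambda L_\gamma},\qquad w_j:=32C\,2^{-j}+16\xi_j.\tag{E.3}$$
The sequence $(w_j)$ is positive and summable.

*Part 4: Conclusion.* Let $x_0$ be arbitrary. Theorem 6(iii) gives $\mathbb P[\boldsymbol\zeta=0]\le Y_\gamma(x_0)/L_\gamma$.

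Cover $\{0,\dots,N-1\}$ by at most $1+\lambda N$ consecutive blocks of length $n$. If $1\le\boldsymbol\zeta\le N$, the last visit to $\mathcal A$ lies in one of them. If the first visit in that block occurs at time $k$, then $\boldsymbol\zeta\le k+n$.

The event that the first visit in a given block occurs at $k$ belongs to $\mathcal F_{k-1}$. Conditioning on these events and using (E.3), each block contains the last visit with probability at most $w_j/(\lambda L_\gamma)$. Summing over the blocks proves (7).

For $\sigma(x_0)<\Delta_0$ and $\gamma$ near 1, we have $(Y_\gamma(x_0)+w_j/\lambda)/L_\gamma\le1/4$, because $\lambda L_\gamma\to\infty$. Taking $N=\lfloor L_\gamma/(4w_j)\rfloor$ in (7) gives $\mathbb E\boldsymbol\zeta\ge(N+1)/2\ge L_\gamma/(8w_j)$. □

## Appendix F. Proof of Theorem 13

*Part 1: Truncation.* We truncate the noise as in Moldenhauer et al. (2025, Lemma 7). Put $n:=N+T$, and choose a compact set $\widetilde{\mathcal V}\subseteq\mathcal V$ with $\mathbb P[\mathbf v\notin\widetilde{\mathcal V}]\le p/(2n)$. Let $B_k$ be the event that $\mathbf v_0,\dots,\mathbf v_{k-1}\in\widetilde{\mathcal V}$. Write $\tilde{\mathbf x}_k:=\mathbf x_k+\mathbf p_k^2$ and $\tilde{\mathbf u}_k:=\mathbf u_k-\mathbf p_k^3$.

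By (B) and induction on $k<n$, there are compact sets $\mathcal C\subseteq\mathcal X$ and $\mathcal C_U\subseteq\mathcal U$ such that, on $B_k$,
$$\mathbf x_k,\ \mathbf x_k+\mathbf p_k^1,\ \tilde{\mathbf x}_k\in\mathcal C,\qquad\mathbf u_k,\ \tilde{\mathbf u}_k\in\mathcal C_U.$$
These sets do not depend on $\gamma$, on $\varepsilon\le1$, or on the solution with $\sigma(x_0)<\Delta_0$.

*Part 2: One-step error.* Take a compact subset of $\mathcal X$ containing $\mathcal C$ and $f(\mathcal C,\mathcal C_U,\widetilde{\mathcal V})$. On it, the functions $Y_\gamma$ and $D_\gamma$, $\gamma\in\Gamma$, are uniformly equi-continuous. Let $\varpi$ be a common nondecreasing modulus of continuity, possibly infinite for large arguments.

Let $m(\varepsilon,v)$ be the largest value of $|f(x,u,v)-f(x',u',v)|$ over points of $\mathcal C\times\mathcal C_U$ with $|x-x'|\le2\varepsilon$ and $|u-u'|\le\varepsilon$. It is measurable in $v$, since it equals a supremum over a countable dense set. For each $v$, it tends to zero with $\varepsilon$.

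By (5) and subadditivity, every $\Psi_i$ is $(2/\delta)$-Lipschitz on $\mathbb R_{\ge0}$. Compare $\mathbf x_{k+1}$ with $f(\tilde{\mathbf x}_k,\tilde{\mathbf u}_k,\mathbf v_k)$. Then apply (B.1) and Jensen's inequality at the $\mathcal F_{k-1}$-measurable pair $(\tilde{\mathbf x}_k,\tilde{\mathbf u}_k)$. On $B_k$, this gives
$$\mathbb E_k\big[\mathbb 1_{B_{k+1}}\Psi_i(Y_\gamma(\mathbf x_{k+1}))\big]\le\Psi_i(D_\gamma(\mathbf x_k))+R(\varepsilon),\tag{F.1}$$
where
$$R(\varepsilon):=\frac{2\varpi(\varepsilon)}\delta+\mathbb E\min\Big\{1,\ \frac{2\varpi(m(\varepsilon,\mathbf v)+\varepsilon)}\delta\Big\}.$$
By dominated convergence, $R(\varepsilon)\to0$ as $\varepsilon\to0$.

*Part 3: Conclusion.* Apply Part 3 of Appendix B to $\mathbb 1_{B_k}\mathbf z_k$, using (F.1) in place of (B.3). Each of the at most $n$ steps adds at most $R(\varepsilon)$, so
$$\mathbb P(\mathcal G_{N,T}\cap B_n)\le\Psi_T(Y_\gamma(x_0))+N\Psi_T(b_\gamma)+nR(\varepsilon).$$
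Since $\mathbb P(B_n)\ge1-p/2$, any $\varepsilon\le1$ with $nR(\varepsilon)\le p/2$ proves the theorem. □
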